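# Optimal Conversion Rates of Unknown Mixed Qubits from a Single Pure-State Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazi and Marvian determined the maximal linear rates at which qubits of unknown direction and known purity level $0<\lambda\le 1$ can be converted into qubits of purity level $0<\mu<1$, with vanishing trace-distance error. Their theorem covers concentration, dilution, measure-and-prepare conversion and wrong-way conversion. We give a short, self-contained proof. For optimality, we show that a protocol beating any of the four rates could be chained with the known protocols to violate an elementary fidelity bound for flipping pure qubits. No Fisher-information inequality, continuity estimate or Gaussian limit is used. For achievability, one comparison between sampling with and without replacement handles all the protocols. For fixed $\lambda$ and $\mu$, it gives error $O(N^{-1/2})$ on $N$ inputs at the optimal rate itself. We also include a short proof of their implementation of concentration and dilution by SWAP tests.

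---

What is a noisy copy of an unknown qubit worth? Consider the states

$$\rho_\lambda=\lambda\Psi+(1-\lambda)\frac{\mathbb 1}{2},\tag{1}$$

where the purity level $\lambda$ is known and the pure state $\Psi$ is not. We allow negative levels: $\rho_{-\lambda}$ is $\rho_\lambda$ with $\Psi$ replaced by $\Psi^\perp=\mathbb 1-\Psi$.

Cirac, Ekert and Macchiavello [1] found the best way to extract one nearly pure qubit from $\rho_\lambda^{\otimes N}$. Keyl and Werner [2] computed the best fidelity when a linear number of pure outputs is demanded. Bowles, Guţă and Adesso [3] studied mixed outputs in a model where the purity is also unknown, by reducing the problem to attenuation and amplification of Gaussian states.

For known purity, Kazi and Marvian [4] recently found the optimal rates with vanishing error. They are ratios of

$$a(\lambda)=\frac{\lambda^2}{1-\lambda},\qquad b(\lambda)=\frac{\lambda^2}{1+\lambda},\tag{2}$$

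the eigenvalues of the right-logarithmic-derivative Fisher information matrix $\frac{\lambda^2}{1-\lambda^2}\begin{pmatrix}1&i\lambda\\-i\lambda&1\end{pmatrix}$ of the family (1). Independently, Yamaguchi and Tajima [5] obtained a rate formula for arbitrary finite-dimensional states and compact Lie groups.

Both proofs of optimality meet the same obstacle. A vanishing error can change the Fisher information per copy substantially, so monotonicity must be supplemented by a dedicated estimate for states close to a tensor power.

*Question 1:* Can the qubit rates be proved optimal without such an estimate?

The proofs of achievability are also long. Ref. [4] analyzes three channels separately, each through five approximation steps and a tail estimate. Ref. [5] develops a form of quantum local asymptotic normality.

*Question 2:* Is there one elementary reason why all the qubit protocols work?

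In this Letter we answer both questions affirmatively. Beyond basic facts about channels, we use only Schur's lemma and Schur–Weyl duality for qubits. The rates and protocols are those of Ref. [4]. Our contribution is the proof, which also sharpens their error bound from $O(N^{-1/2+\epsilon})$ to $O(N^{-1/2})$.

***Linear-rate conversion.*** Write $d_{\rm Tr}$ for the trace distance and $d\Psi$ for the uniform probability measure on pure states. A rate $R$ is *achievable for $\lambda\to\mu$* if there are integers $M_N$ with $M_N/N\to R$, and channels $\mathcal E_N$ independent of $\Psi$, such that

$$\varepsilon_N=\int d_{\rm Tr}\big(\mathcal E_N(\rho_\lambda^{\otimes N}),\,\rho_\mu^{\otimes M_N}\big)\,d\Psi\ \longrightarrow\ 0 .$$

Averaging over $\Psi$ only strengthens the upper bounds. The protocols below are $\mathrm{SU}(2)$-covariant, so their error is the same for every $\Psi$. The theorem therefore also holds for worst-case error, and for covariant channels acting on a known state.

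A channel is *measure-and-prepare* if it measures its input and prepares an arbitrary joint output state depending only on the outcome.

| Task | Conversion | Allowed channels | Maximum rate |
|---|---|---|---|
| Concentration | $\lambda\to\mu$, with $\mu\ge\lambda$ | all | $a(\lambda)/a(\mu)$ |
| Dilution | $\lambda\to\mu$, with $\mu\le\lambda$ | all | $b(\lambda)/b(\mu)$ |
| Measure-and-prepare | $\lambda\to\mu$ | measure-and-prepare | $b(\lambda)/a(\mu)$ |
| Wrong-way | $\lambda\to-\mu$ | all | $b(\lambda)/a(\mu)$ |

*Table I.* The four tasks. Since $a/b$ is increasing, the first two rates both equal $\min\{a(\lambda)/a(\mu),\,b(\lambda)/b(\mu)\}$, with the convention $a(1)=\infty$.

**Theorem 1 (optimal rates).** *Fix $0<\lambda\le1$, $0<\mu<1$ and a task in Table I, and let $R$ be the listed rate.*

*(a) There are covariant protocols with $\lfloor RN\rfloor$ outputs and error $O(N^{-1/2})$. The implied constant depends only on $\lambda$ and $\mu$.*

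*(b) No larger rate is achievable.*

*(c) Up to an arbitrarily small additional error, the concentration and dilution protocols need only SWAP tests, maximally mixed ancillas, permuting and discarding qubits, and classical randomness and control.*

***Upper bound on the rate.*** We deduce part (b) from part (a), whose proof is independent, and from one special case proved in Appendix D.

**Lemma 2 (wrong-way conversion of pure inputs).** *For $0<\mu<1$, every achievable rate for $1\to-\mu$ is at most $b(1)/a(\mu)$.*

We need three observations.

1. Positive achievable rates multiply when protocols are run in succession, because errors at most add.
2. A protocol for $\lambda\to\mu$ is also one for $-\lambda\to-\mu$, by renaming $\Psi$ as $\Psi^\perp$.
3. A measure-and-prepare protocol for $\lambda\to\mu$ gives one for $\lambda\to-\mu$ with the same rate and error. Replace each prepared $M$-qubit state $\omega$ by $\sigma_y^{\otimes M}\omega^{\mathsf T}\sigma_y^{\otimes M}$. This map is linear, commutes with rotations, preserves states and trace distance, and sends $\rho_\mu^{\otimes M}$ to $\rho_{-\mu}^{\otimes M}$.

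*Proof of Theorem 1(b).* Suppose that $R>0$ is achievable for $\lambda\to-\mu$. If $\lambda<1$, precede the protocol by dilution from pure states. Lemma 2 then shows that

$$1\xrightarrow{\ b(1)/b(\lambda)\ }\lambda\xrightarrow{\ R\ }-\mu\qquad\text{forces}\qquad R\le \frac{b(\lambda)}{a(\mu)}.\tag{3}$$

For $\lambda=1$ this is Lemma 2 itself. By observation 3, the same bound holds for measure-and-prepare conversion.

Now suppose that $R>0$ is achievable for $\lambda\to\mu$. If $\lambda<1$, precede the protocol by wrong-way conversion from pure states. Observation 2 and Lemma 2 show that

$$1\xrightarrow{\ b(1)/a(\lambda)\ }-\lambda\xrightarrow{\ R\ }-\mu\qquad\text{forces}\qquad R\le \frac{a(\lambda)}{a(\mu)}.\tag{4}$$

For any $\lambda\le1$, we can instead follow the protocol by wrong-way conversion. Then (3) shows that

$$\lambda\xrightarrow{\ R\ }\mu\xrightarrow{\ b(\mu)/a(\mu)\ }-\mu\qquad\text{forces}\qquad R\le \frac{b(\lambda)}{b(\mu)}.\tag{5}$$

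These are all the bounds in Table I. ∎

Bounding one task by concatenating it with another goes back at least to Bruß, Ekert and Macchiavello [6], who bounded cloning by state estimation.

***Optimal protocols.*** Let $M=\lfloor RN\rfloor$. The protocols of Ref. [4] have three steps.

**(i) Unitary Schur sampling.** Measure the total spin $n/2$ of the input, and store the spin state in the symmetric subspace of $n$ qubits.

**(ii) Rescaling.** Independently draw $m$ from the distribution that step (i) would produce on $\rho_\mu^{\otimes M}$. For concentration and dilution, pass from $n$ to $m$ qubits by discarding if $m\le n$, and by Werner's cloner [7] if $m>n$. For measure-and-prepare conversion, estimate the state by the covariant measurement [8] and prepare $m$ copies of the estimate.

**(iii) Inverse Schur sampling.** Append $(M-m)/2$ singlets and permute all $M$ qubits uniformly at random.

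The wrong-way protocol is obtained from the measure-and-prepare protocol by observation 3.

Call a qubit found in the state $\Psi^\perp$ a *defect*. After step (i), the number of defects is nearly geometric, with mean $\nu_\lambda=(1-\lambda)/2\lambda$. Appendix B shows that step (ii) keeps it nearly geometric and changes its mean to

$$\nu'=\frac{(1+\nu_\lambda)m-c}{n},\qquad c=\begin{cases}\min\{n,m\}&\text{for discarding or cloning,}\\ 0&\text{for measure-and-prepare.}\end{cases}\tag{6}$$

Since $n\approx\lambda N$ and $m\approx\mu RN$, the rates in Table I are the solutions of $\nu'=\nu_\mu$.

***Implementation by SWAP tests.*** Repeated SWAP tests either project onto the symmetric subspace or expose a singlet. Brahmachari et al. [9] used this to implement step (i), and Kazi and Marvian [4] used it to implement the cloner. Appendix E verifies both constructions by Schur's lemma.

***Conclusion.*** Once the protocols are known to work, their optimality reduces to a bound on the probability of a single event. Trace distance controls such a probability directly, so no continuity problem arises. The argument relies on the qubit protocols fitting together without loss in (3)–(5), and it does not give the general formula of Ref. [5].

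---

# Supplementary Material

- Appendix A recalls Schur sampling and bounds the fluctuations of its outcome.
- Appendix B analyzes the three rescaling channels together.
- Appendix C proves Theorem 1(a).
- Appendix D proves Lemma 2, which completes Theorem 1(b).
- Appendix E proves Theorem 1(c).

## Appendix A: Schur Sampling and Its Typical Outcome

Let $\Pi_n$ be the projector onto the symmetric subspace $\mathrm{Sym}^n$ of $n$ qubits. This subspace is irreducible of dimension $n+1$, so Schur's lemma gives

$$\int\Phi^{\otimes n}\,d\Phi=\frac{\Pi_n}{n+1}.\tag{A1}$$

Let $|D^n_k\rangle$ be the Dicke state with $k$ defects, that is, the normalized symmetric superposition of strings with $k$ factors $\Psi^\perp$ and $n-k$ factors $\Psi$. Put $q=(1-\lambda)/(1+\lambda)$, so that $\rho_\lambda\propto\Psi+q\Psi^\perp$, and define

$$\tau_n^\lambda=\frac{1-q}{1-q^{n+1}}\,\Pi_n(\Psi+q\Psi^\perp)^{\otimes n}=\frac{1-q}{1-q^{n+1}}\sum_{k=0}^n q^k\,|D^n_k\rangle\langle D^n_k|.\tag{A2}$$

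Write $G_\nu$ for the geometric law on $\{0,1,\dots\}$ with mean $\nu$. The number of defects in $\tau_n^\lambda$ has law $G_{\nu_\lambda}$ conditioned on being at most $n$, where

$$\nu_\lambda=\frac q{1-q}=\frac{\lambda}{2a(\lambda)},\qquad 1+\nu_\lambda=\frac1{1-q}=\frac{\lambda}{2b(\lambda)}.\tag{A3}$$

Schur–Weyl duality states that $(\mathbb C^2)^{\otimes N}\cong\bigoplus_n\mathrm{Sym}^n\otimes\mathcal K_n$, summed over $0\le n\le N$ with $N-n$ even. Rotations act on the first factors, and permutations act irreducibly on the second. In this decomposition [1,2],

$$\rho_\lambda^{\otimes N}=\bigoplus_n p_N^\lambda(n)\;\tau_n^\lambda\otimes\frac{\mathbb 1}{\dim\mathcal K_n},\tag{A4}$$

where the probability distribution $p_N^\lambda$ does not depend on $\Psi$.

Step (i) measures $n$ and discards $\mathcal K_n$. In step (iii), appending singlets embeds $\mathrm{Sym}^m$ in its block, and the random permutation makes the multiplicity factor maximally mixed. Hence step (iii) produces exactly $\rho_\mu^{\otimes M}$ when it is given $\tau_m^\mu$ with $m\sim p_M^\mu$.

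**Lemma 3 (typical outcome).** *If $n\sim p_N^\lambda$, then $\mathbb E|n-\lambda N|\le\sqrt N+2\nu_\lambda$.*

*Proof.* Measure $n$ together with the commuting observable $Z=\sum_{i=1}^N(\Psi-\Psi^\perp)_i$. In block $n$ we have $Z=n-2k$, where the number of defects $k$ has mean at most $\nu_\lambda$. On the other hand, $Z$ is a sum of $N$ independent signs of mean $\lambda$, so $\mathbb E|Z-\lambda N|\le\sqrt N$. ∎

## Appendix B: Three Channels and One Sampling Experiment

Step (ii) applies one of the following covariant channels from $\mathrm{Sym}^n$ to $\mathrm{Sym}^m$:

$$\begin{aligned}
\mathcal E_{\rm discard}(X)&=\operatorname{Tr}_{n-m}X &&(m\le n),\\
\mathcal E_{\rm clone}(X)&=\tfrac{n+1}{m+1}\,\Pi_m(X\otimes\mathbb 1)\Pi_m &&(m\ge n),\\
\mathcal E_{\rm MP}(X)&=(n+1)\int\operatorname{Tr}[X\Phi^{\otimes n}]\,\Phi^{\otimes m}\,d\Phi .
\end{aligned}$$

To treat them together, take a set $V_{\rm in}$ of $n$ sites and a set $V_{\rm out}$ of $m$ sites. Let one contain the other for discarding and cloning, and let them be disjoint for $\mathcal E_{\rm MP}$. Their intersection then has the size $c$ defined in (6), and their union $V$ has size $t=n+m-c$.

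In all three cases, every permutation-invariant output observable $B$ satisfies

$$\operatorname{Tr}[B\,\mathcal E(X)]=\frac{n+1}{t+1}\operatorname{Tr}\big[\Pi_t\,X_{V_{\rm in}}B_{V_{\rm out}}\big],\tag{B1}$$

where a subscript indicates the sites on which an operator acts. For discarding this holds because $\Pi_nX=X$, and for cloning because $B$ commutes with $\Pi_m$. For $\mathcal E_{\rm MP}$ it follows from (A1).

**Lemma 4 (rescaling preserves the geometric law).** *Let $n\ge1$ and $m\ge0$, let $\mathcal E$ be any of the three channels, and let $\nu'$ be given by (6). For all $\lambda,\mu\in(0,1]$,*

$$d_{\rm Tr}\big(\mathcal E(\tau_n^\lambda),\tau_m^\mu\big)\le(1+\nu_\lambda)^2\,\frac{n+m}{n^2}+|\nu'-\nu_\mu| .$$

The proof uses the classical comparison of sampling with and without replacement [10]. Ref. [4] already identifies hypergeometric laws in these channels, and gives a heuristic for discarding and cloning that treats the defects as independent.

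*Proof.* By covariance, $\mathcal E(\tau_n^\lambda)$ is invariant under rotations about the axis of $\Psi$, so it is diagonal in the Dicke basis. Let $P(l)$ be its probability of having $l$ defects.

Apply (B1) to (A2), with $B$ the projector onto $l$ defects. The projector $\Pi_n$ is absorbed by $\Pi_t$, and the remaining operators are diagonal in the product basis. The diagonal entry of $\Pi_t$ at the string with defect set $S\subseteq V$ is $\binom t{|S|}^{-1}$. Therefore, with $\gamma=(1-q)n/t$,

$$\begin{aligned}P(l)&=\frac{1-q}{1-q^{n+1}}\,\frac{n+1}{t+1}\sum_{S:\,|S\cap V_{\rm out}|=l}q^{|S\cap V_{\rm in}|}\binom t{|S|}^{-1}\\ &\ge\ \gamma\sum_{S:\,|S\cap V_{\rm out}|=l}q^{|S\cap V_{\rm in}|}\,\frac{|S|!}{t^{|S|}} .\end{aligned}\tag{B2}$$

Here we used $\frac{n+1}{t+1}\ge\frac nt$ and $\binom tj\le t^j/j!$.

Now draw sites of $V$ uniformly with replacement. A draw that lands in $V_{\rm in}$ stops the experiment with probability $1-q$. Every draw that does not stop the experiment is recorded. Thus each draw stops the experiment with probability $\gamma$.

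A given ordering of a set $S$ is the complete record with probability $\gamma\,q^{|S\cap V_{\rm in}|}t^{-|S|}$. So if $L$ counts the recorded draws in $V_{\rm out}$, then (B2) says that

$$P(l)\ge\Pr[L=l\text{ and the record has no repeated site}].\tag{B3}$$

Each draw adds one to $L$ with probability $\beta=(m-c+qc)/t$, stops the experiment with probability $\gamma$, and otherwise does neither. Hence $L$ is geometric, with mean $\beta/\gamma=\nu'$.

Draw number $j+1$ takes place with probability $(1-\gamma)^j$. Given that it does, it repeats an earlier site with probability at most $j/t$. By (B3), the total variation distance between $P$ and $G_{\nu'}$ satisfies

$$d_{\rm TV}(P,G_{\nu'})=\sum_l\big(G_{\nu'}(l)-P(l)\big)_+\le\sum_{j\ge0}(1-\gamma)^j\,\frac jt\le\frac1{\gamma^2t}=(1+\nu_\lambda)^2\frac t{n^2}.$$

It remains to compare with the target. On $\{0,\dots,m\}$, which supports $P$, the defect law of $\tau_m^\mu$ is pointwise at least $G_{\nu_\mu}$. So

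$$d_{\rm Tr}\big(\mathcal E(\tau_n^\lambda),\tau_m^\mu\big)\le\sum_l\big(P(l)-G_{\nu_\mu}(l)\big)_+\le d_{\rm TV}(P,G_{\nu'})+d_{\rm TV}(G_{\nu'},G_{\nu_\mu}).$$

The tails of a geometric law increase with its mean, so any two such laws have a coupling with $K\le K'$. Then $\Pr[K\ne K']\le\mathbb E(K'-K)$, which bounds the last term by $|\nu'-\nu_\mu|$. Since $t\le n+m$, the lemma follows. ∎

## Appendix C: Achieving the Rates

*Proof of Theorem 1(a).* By observation 3, it suffices to treat the first three tasks. By Appendix A and the convexity and contractivity of trace distance, the error is at most

$$\mathbb E\;d_{\rm Tr}\big(\mathcal E(\tau_n^\lambda),\tau_m^\mu\big),\qquad n\sim p_N^\lambda,\quad m\sim p_M^\mu .$$

Equation (6) reads $\nu'=f(m/n)$ for a Lipschitz function $f$, namely

$$f(x)=\begin{cases}\max\{\nu_\lambda x,\ (1+\nu_\lambda)x-1\}&\text{for concentration and dilution,}\\ (1+\nu_\lambda)x&\text{for measure-and-prepare.}\end{cases}$$

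Put $x_0=\mu R/\lambda$. By (A3),

$$\nu_\lambda x_0=\nu_\mu\,\frac{R\,a(\mu)}{a(\lambda)},\qquad (1+\nu_\lambda)x_0=(1+\nu_\mu)\,\frac{R\,b(\mu)}{b(\lambda)}=\nu_\mu\,\frac{R\,a(\mu)}{b(\lambda)} .$$

For concentration and dilution, $R$ is the smaller of $a(\lambda)/a(\mu)$ and $b(\lambda)/b(\mu)$. Both entries of the maximum at $x_0$ are then at most $\nu_\mu$, and one equals it. For measure-and-prepare conversion, $R=b(\lambda)/a(\mu)$. In every case $f(x_0)=\nu_\mu$.

By Lemma 3 and Markov's inequality, $n<\lambda N/2$ has probability $O(N^{-1/2})$. When $n\ge\lambda N/2$, we have $(n+m)/n^2=O(1/N)$, and Lemma 4 bounds the distance by

$$O(1/N)+O\big(|m/n-x_0|\big)=O\!\left(\frac{1+|m-\mu M|+|n-\lambda N|}{N}\right).$$

By Lemma 3, the right side has expectation $O(N^{-1/2})$. ∎

## Appendix D: Bounding Wrong-Way Conversion of Pure States

The next inequality is known. The case $m=1$ is the universal-NOT bound [11]. The general case appears for measure-and-prepare channels in Ref. [12] and for arbitrary channels in Ref. [13]. We include its proof.

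**Lemma 5 (flipping pure qubits).** *Every channel $\mathcal F$ from $N$ qubits to $m$ qubits satisfies*

$$\int\operatorname{Tr}\big[(\Psi^\perp)^{\otimes m}\,\mathcal F(\Psi^{\otimes N})\big]\,d\Psi\le\frac{N+1}{N+m+1}.$$

*Proof.* Fix an orthonormal basis $\{|e_i\rangle\}$ of $\mathrm{Sym}^N$ with real coordinates in the computational basis. The Choi operator $J=\sum_{i,j}|e_i\rangle\langle e_j|\otimes\mathcal F(|e_i\rangle\langle e_j|)$ is positive and has trace $N+1$. The left side equals $\operatorname{Tr}[J\Omega]$, where

$$\Omega=\int(\Psi^{\mathsf T})^{\otimes N}\otimes(\Psi^\perp)^{\otimes m}\,d\Psi .$$

Since $\Psi^{\mathsf T}=\sigma_y\Psi^\perp\sigma_y$, equation (A1) shows that $\Omega$ is unitarily equivalent to $\Pi_{N+m}/(N+m+1)$. Hence $\Omega\le\mathbb 1/(N+m+1)$. ∎

We now test the output of a conversion protocol by its fidelity with linearly many pure qubits, a figure of merit studied by Keyl and Werner [2].

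*Proof of Lemma 2.* Let $\mathcal E_N$ achieve a rate $R>0$ for $1\to-\mu$. Fix $0<\kappa<\mu$ and put $m=\lfloor\kappa M_N\rfloor$. Follow $\mathcal E_N$ by Schur sampling. If at least $m$ qubits remain, output $m$ of them, and otherwise output a fixed state.

On the ideal state $\rho_{-\mu}^{\otimes M_N}$, at least $m$ qubits remain with probability $1-o(1)$, by Lemma 3. Given the outcome, (A2) shows that they are all in the state $\Psi^\perp$ with probability at least $1/(1+\nu_\mu)$. Using the actual output of $\mathcal E_N$ lowers the average fidelity by at most $\varepsilon_N$. Lemma 5 therefore gives

$$\frac1{1+\nu_\mu}-o(1)-\varepsilon_N\le\frac{N+1}{N+m+1}\ \longrightarrow\ \frac1{1+\kappa R}.$$

Thus $\kappa R\le\nu_\mu$. Letting $\kappa\uparrow\mu$, and using (A3) and $b(1)=1/2$, we obtain $R\le\nu_\mu/\mu=b(1)/a(\mu)$. ∎

## Appendix E: Implementation by SWAP Tests

The constructions here are those of Refs. [4,9], with the tests taken in a fixed order to shorten the argument. Ref. [9] gives quantitative bounds on the number of tests when pairs are chosen at random.

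*Proof of Theorem 1(c).* A SWAP test on two maximally mixed qubits produces a singlet with probability $1/4$. This supplies the singlets for step (iii). It remains to implement Schur sampling and cloning.

**The basic routine.** Given $s$ qubits, test the pairs $(1,2),\dots,(s-1,s)$ in repeated sweeps. Stop and remove the pair as soon as a singlet is found.

Let $Q$ be the product of the triplet projectors in one sweep. It fixes $\mathrm{Sym}^s$ and preserves the orthogonal complement. It is a strict contraction on that complement, since a vector whose norm it preserves is fixed by every adjacent transposition. Hence $Q^r\to\Pi_s$.

To any desired accuracy, the routine therefore either applies $\Pi_s$ or removes a singlet. All its Kraus operators intertwine the $\mathrm{SU}(2)$ actions.

**Schur sampling.** Repeat the routine on the remaining qubits until the projection occurs. Each resulting Kraus operator is an intertwiner from $(\mathbb C^2)^{\otimes N}$ to some $\mathrm{Sym}^n$. By Schur's lemma, it has the form $\mathbb 1\otimes\langle v|$ on $\mathrm{Sym}^n\otimes\mathcal K_n$ and vanishes on the other blocks. So the procedure measures $n$ and discards $\mathcal K_n$.

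**Cloning.** Cloners compose, because $\Pi_m(\Pi_k\otimes\mathbb 1)=\Pi_m$ for $k\le m$. It thus suffices to pass from $n$ to $n+1$ qubits. Append a singlet to the input $X$, and run the routine on the $n$ input qubits and one half of the singlet.

If the projection occurs, discard the other half. The unnormalized result is

$$\tfrac12\,\Pi_{n+1}(X\otimes\mathbb 1)\Pi_{n+1}=\tfrac{n+2}{2(n+1)}\,\mathcal E_{\rm clone}(X),$$

so this outcome has probability greater than $1/2$.

If a singlet is removed instead, then $n$ qubits remain, counting the unused half. The Kraus operator is now an intertwiner from $\mathrm{Sym}^n$ to $(\mathbb C^2)^{\otimes n}$. Spin $n/2$ occurs only once in $n$ qubits, so this operator is a multiple of the inclusion. The input is therefore restored, and we try again.

Capping the numbers of sweeps and attempts at sufficiently large values makes the total additional error arbitrarily small. ∎
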